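\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MAEM}{\mathrm{MAEM}}

\title{A sharp noise threshold for the global minimizers of volume penalized end member analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum volume constrained end member analysis estimates $K$ end members on $J$ grain size classes by minimizing a squared error minus $\lambda\det(GG^T)$. We determine how much noise its global minimizers tolerate as $J$ grows, for fixed positive abundances of full rank and sufficiently scattered end members with bounded densities. If some class is empty, the tolerated relative noise has exact order $J^{-(K-1)/2}$: contaminating one specimen at that order keeps every global minimizer a fixed angle away from the truth, whatever $\lambda$ is. White noise has the same threshold if a fixed fraction of the classes is empty. We also find the threshold for every smooth, increasing, concave function of the normalized determinant. It is $(\log J)^{-1/2}$ for the logarithm, and it stays away from zero exactly when the function is bounded above. In an example with six end members and 126 classes, moving $0.15\%$ of each specimen makes some end member wrong by more than $30^\circ$ for every $\lambda\ge0$.
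\end{abstract}

\section{Introduction}\label{S:intro}

End member analysis (EMA) explains the grain size distributions of $I$ sediment specimens, recorded on $J$ size classes, as mixtures of $K\ge2$ end members (EMs) \citep{weltje,paterson}. Call a matrix \emph{stochastic} if it is nonnegative and its rows sum to one. The data form a stochastic $I\times J$ matrix $P$, which is a noisy version of $\Pi=W_0G_0$. The stochastic matrices $W_0$ and $G_0$, of sizes $I\times K$ and $K\times J$, hold the true abundances and the true EMs. The data are highly mixed if all abundances are bounded away from zero.

For such data the factorization is not unique, because the EMs can be pulled towards one another without changing the product. \citet{qia} resolve this by choosing the EMs of largest volume, a method they call maximum volume constrained EMA (MVC-EMA). They prove that it identifies $G_0$ from noiseless data under the sufficiently scattered condition (SSC). For observed data they propose
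\begin{equation}\label{E:mvc}
\min_{W,\,G\text{ stochastic}}\quad \frac12\|P-WG\|_F^2-\frac{\lambda}{2}\det(GG^T).
\end{equation}
Their algorithm, APFGM, requires the balancing parameter $\lambda$ to be small enough for its subproblems to be convex. They close by asking for tests on real data and for algorithms that accept any $\lambda$. This paper asks what could be gained in the best case: if (\ref{E:mvc}) were solved exactly, with $\lambda$ chosen by someone who knows the truth, how much noise could be tolerated?

To our knowledge, earlier work does not answer this. The uniqueness theorems for volume criteria in nonnegative matrix factorization (NMF) concern noiseless data \citep{fu15,lin,fu18}. The closest result with noise is due to \citet{barbarino}, who bound the error of minimum volume NMF. There the fit is a hard constraint, so no balancing parameter occurs. The closest result on large parameters is due to \citet{vuthanh}, who show that rewarding the volume of the abundances leads to a hard clustering as $\lambda\to\infty$. A limit of this kind leaves open whether an intermediate $\lambda$ works. For minimum volume NMF, \citet{ang} compare the determinant with its logarithm numerically, and \citet{nguyen} study the tuning of $\lambda$. \citet{qib,qic} have since proposed logarithmic and distance penalties for highly mixed data, without error bounds under noise.

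We treat (\ref{E:mvc}) as one member of a family. For a matrix or row vector $X$ with $J$ columns, put
\[
\|X\|_J=\sqrt J\,\|X\|_F,\qquad V(G)=\det(J\,GG^T),\qquad \eta=\|P-\Pi\|_J .
\]
These quantities do not change when every class is split evenly. For EMs with bounded densities $\|\Pi\|_J$ is of order one, so $\eta$ is the relative noise up to a constant factor. Let $\varphi$ be concave and continuously differentiable on $(0,\infty)$, with $\varphi'>0$ and $\varphi(1)=0$, and let $\varphi(0)\ge-\infty$ be its limit at zero. Consider
\begin{equation}\label{E:gen}
\min_{W,\,G\text{ stochastic}}\quad R(W,G)-\mu\,\varphi(V(G)),\qquad R(W,G)=\|P-WG\|_J^2,
\end{equation}
where the penalty is dropped if $\mu=0$. For $\mu\ge0$ a global minimizer exists by compactness. Problem (\ref{E:mvc}) is the case $\varphi(x)=x-1$, with $\lambda=\mu J^{K-1}$.

We show that the noise tolerance is governed by the single number
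\[
L=\varphi(J^{K-1}).
\]
Keep $W_0$ fixed, positive and of rank $K$, and refine the classes of EMs that satisfy the SSC and have bounded densities. If some class is empty, the largest noise level at which the best $\mu$ guarantees a given small error has exact order $L^{-1/2}$ when $\varphi$ is unbounded above. When $\varphi$ is bounded above, the error is $O(\eta)$ uniformly in $J$. Table~\ref{T:rates} lists four cases. The determinant has the smallest tolerance in the family, since concavity gives $L=O(J^{K-1})$.

\begin{table}[ht]
\centering
\caption{Order of the relative noise tolerated by the global minimizers of (\ref{E:gen}), under Assumptions A1--A4 below and with an empty class.}\label{T:rates}
\begin{tabular}{lcc}
\hline
Penalty & $\varphi(x)$ & Tolerated noise\\
\hline
Determinant (MVC-EMA) & $x-1$ & $J^{-(K-1)/2}$\\
Volume & $\sqrt x-1$ & $J^{-(K-1)/4}$\\
Logarithm & $\log x$ & $(\log J)^{-1/2}$\\
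Reciprocal & $1-1/x$ & constant\\
\hline
\end{tabular}
\end{table}

The cause is a conflict between two demands on $\lambda$. The true EMs have $\det(G_0G_0^T)$ of order $J^{-K}$. One flat EM together with $K-1$ spikes, each concentrated in a single class, has determinant and squared error of order at most $1/J$, and the determinant attains this order. The spikes therefore win unless $\lambda$ is bounded. On the other hand, noise in nearly empty classes is fitted better when the EMs are pulled together. A bounded $\lambda$ resists this only if the gain in squared error is $O(J^{-K})$.

Section~\ref{S:theorems} proves a lower and an upper bound that apply to each data matrix separately. Section~\ref{S:apfgm} turns to large balancing parameters and local minimizers. Section~\ref{S:examples} derives the thresholds for worst case noise and white noise, and gives an example with explicit constants. Section~\ref{S:conclusion} concludes.

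\section{Noise theorems under the maximum volume assumption}\label{S:theorems}

We first fix the assumptions and prove three lemmas. Let $G_c$ be a fixed stochastic matrix with $K$ rows, which describes the EMs on a coarse set of classes.

\medskip
\noindent\textbf{Assumption A1}: $W_0$ and $G_c$ have rank $K$.

\smallskip
\noindent\textbf{Assumption A2}: $G_c$ satisfies the SSC of \citet{qia}. In dual form, this says that
\[
Q=\{u\in\mathbb R^{1\times K}: uG_c\ge0,\ u\one=1\}
\]
lies in the Euclidean unit ball and meets the unit sphere only at $e_1^T,\dots,e_K^T$.

\smallskip
\noindent\textbf{Assumption A3}: The smallest entry $\tau$ of $W_0$ is positive.

\smallskip
\noindent\textbf{Assumption A4}: The entries of $G_0$ are at most $M/J$, and merging classes turns $G_0$ into $G_c$. That is, $G_0S=G_c$ for a zero-one matrix $S$ with a single one in each row.
\medskip

For example, A4 holds for the histograms of fixed densities on $[0,1]$ bounded by $M$, taken on $J$ equal classes that refine the coarse ones. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, all constants depend only on $W_0$, $G_c$, $M$ and $\varphi$, and hence not on $J$, $P$ or $\mu$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_K$ for the $K$th singular value, $W^\dagger$ for the pseudoinverse, and $p_j$ for column $j$ of $P$.

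A row vector $x$ satisfies $\|xS\|\le\|x\|_1\le\|x\|_J$. Together with Hadamard's inequality, this gives
\begin{equation}\label{E:basic}
\sigma_K(G_c)\|X\|_F\le\|XG_0\|_J,\qquad
\sigma_K(GS)^{2K}\le V(G)\le\prod_k\|G(k,:)\|_J^2
\end{equation}
for every $X$ with $K$ columns and every $K\times J$ matrix $G$. A stochastic row $g$ has $1\le\|g\|_J^2\le J$, and a row of $G_0$ has $\|g\|_J^2\le M$. Thus $V_0=V(G_0)$ lies in $[c,C]$. Also, $V$ is a fixed polynomial in the entries of $JGG^T$, so it is Lipschitz on $\|\cdot\|_J$-bounded sets, uniformly in $J$.

To pull EMs together we use the doubly stochastic matrix
\[
A_t=(1-Kt)\Id+t\one\one^T,\qquad 0<t\le\tau/2,
\]
which has $\sigma_K(A_t)\ge1/2$. If $W$ is stochastic with entries at least $t$, then $WA_t^{-1}=(W-t\one\one^T)/(1-Kt)$ is stochastic.

Like \citet{qia}, we measure the error by $\MAEM(G)$, the mean angle between the rows of $G$ and those of $G_0$, here under the best matching. The proofs use $d(G)=\min_\Gamma\|G-\Gamma G_0\|_J$, where $\Gamma$ runs over the permutation matrices.

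\begin{lemma}\label{L:angle}
Under A4, every stochastic $G$ satisfies $c\min\{1,d(G)\}\le\MAEM(G)\le C\,d(G)$.
\end{lemma}

\begin{proof}
Let $\theta\le\pi/2$ be the angle in radians between a row $g$ of $G$ and a row $g_0$ of $G_0$. The upper bound follows from $\sin\theta\le\|g-g_0\|_J/\|g_0\|_J$. For the lower bound, $g/\|g\|_J$ and $g_0/\|g_0\|_J$ are at $\|\cdot\|_J$-distance at most $\theta$. Summing their entries gives $\big|\|g\|_J^{-1}-\|g_0\|_J^{-1}\big|\le\theta$. If $\theta\le1/(2\sqrt M)$, it follows that $\|g\|_J\le2\sqrt M$ and $\|g-g_0\|_J\le3M\theta$.
\end{proof}

\begin{lemma}\label{L:spike}
Assume A4 and $\eta\le1$.

(a) Some feasible pair has $R\le C$ and $V\ge J^{K-1}$.

(b) Every feasible pair has $\varphi(V)\le C(1+R)L$.
\end{lemma}

\begin{proof}
(a) Let rows $2,\dots,K$ of $G$ be distinct coordinate vectors, let row 1 be uniform on the other $J-K+1$ classes, and put $W=\one e_1^T$. Then $V=J^K/(J-K+1)$ and $\|G(1,:)\|_J^2\le K$, while $\|P\|_J\le C$.

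(b) Some $W(1,k)$ is at least $1/K$, so $0\le G(k,:)\le K\,(WG)(1,:)$ and $\|G(k,:)\|_J^2\le C(1+R)$. By (\ref{E:basic}), $V\le ax$ with $a=C(1+R)\ge1$ and $x=J^{K-1}\ge2$. Concavity and $\varphi(1)=0$ give $\varphi(ax)\le\varphi(x)(ax-1)/(x-1)\le2aL$.
\end{proof}

The third lemma is a quantitative form of the argument by Hadamard's inequality in \citet{fu15,fu18} and \citet{qia}. It uses the error bound of \citet{hoffman}: the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of the defining constraints.

\begin{lemma}\label{L:stable}
Assume A1, A2 and A4, and put $r_0=\sigma_K(W_0G_c)/2$. Let $(W,G)$ be feasible with $r=\|WG-\Pi\|_J\le r_0$. Then $W$ has rank $K$, $\|G\|_J\le C$, $\|WW^\dagger W_0-W_0\|_F\le Cr$, and
\begin{equation}\label{E:stable}
V(G)\le V_0+Cr-c\,d(G).
\end{equation}
\end{lemma}

\begin{proof}
Step 1: We have $\|WGS-W_0G_c\|_F\le r$ and $\|GS\|\le\sqrt K$, so $\sigma_K(W)\ge r_0/\sqrt K$. Put $U=W^\dagger W_0$. Then $\|U\|\le C$ and $U\one=W^\dagger W\one=\one$. Since $G-UG_0=W^\dagger(WG-\Pi)$, we get $\|G-UG_0\|_J\le Cr$ and $\|G\|_J\le C$. It follows that $\|(WU-W_0)G_0\|_J\le Cr$, and (\ref{E:basic}) gives $\|WU-W_0\|_F\le Cr$.

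The matrix $UG_c$ is within $Cr$ of $GS\ge0$. By Hoffman's bound, there is a matrix $U'$ with rows in $Q$ and $\|U-U'\|_F\le Cr$. Hence $\|G-U'G_0\|_J\le Cr$.

Step 2: By A2, $Q$ is a polytope, the $e_k^T$ are among its vertices, and there is $\kappa>0$ such that $\langle v,v'\rangle\le1-\kappa$ for all pairs of vertices other than the pairs $(e_k^T,e_k^T)$. Write $u\in Q$ as a convex combination $\sum_va_vv$ of vertices, and let $a_k$ be the weight of $e_k^T$. Then
\[
1-\|u\|^2=\sum_{v,v'}a_va_{v'}(1-\langle v,v'\rangle)\ge\kappa\Big(1-\sum_ka_k^2\Big)\ge\kappa(1-\max_ka_k)\ge\frac\kappa2\min_k\|u-e_k^T\|.
\]

Step 3: Assign to each row of $U'$ a nearest coordinate vector, and let $\Delta$ be the largest of the $K$ distances. Step 2 and Hadamard's inequality give $\det(U')^2\le1-\kappa\Delta/2$. If the assigned vectors are distinct, they form a permutation matrix within $\sqrt K\Delta$ of $U'$. Otherwise two rows differ by at most $2\Delta$, so $|\det U'|\le2\Delta$. Then $\det(U')^2\le\max\{1/4,1-\kappa/8\}$, while every permutation matrix is within $2\sqrt K$ of $U'$. In both cases some permutation matrix $\Gamma$ satisfies
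\[
\det(U')^2\le1-c\|U'-\Gamma\|_F .
\]
By Step 1, $V(G)\le\det(U')^2V_0+Cr$ and $d(G)\le Cr+C\|U'-\Gamma\|_F$. These three inequalities give (\ref{E:stable}).
\end{proof}

Only one part of the noise is responsible for the threshold. Regressing the content $p_j$ of a class on the true abundances gives the coefficients $W_0^\dagger p_j$. Without noise they form column $j$ of $G_0$, so they are nonnegative.

\begin{definition}
For $\gamma>0$, class $j$ is \emph{$\gamma$-stray} if some entry of $W_0^\dagger p_j$ is less than $-\gamma\|p_j\|$. The \emph{stray content} $s_\gamma\ge0$ is defined by
\[
s_\gamma^2=J\sum_{j\ \gamma\text{-stray}}\|p_j\|^2 .
\]
\end{definition}

The next two theorems show that recovery fails when $Ls_\gamma^2$ is large, and succeeds when it is small for a small $\gamma$.

\begin{theorem}\label{T:lower}
Assume A1, A3 and A4, and fix $\gamma>0$. There are positive constants $\theta_0,\eta_0,C_0,J_0$, which also depend on $\gamma$, with the following property. If
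\[
J\ge J_0,\qquad \eta\le\eta_0,\qquad Ls_\gamma^2\ge C_0,
\]
then for every $\mu\ge0$, every global minimizer $(\hat W,\hat G)$ of (\ref{E:gen}) has $\MAEM(\hat G)\ge\theta_0$. For problem (\ref{E:mvc}) this holds for every real $\lambda$.
\end{theorem}

\begin{proof}
We choose a small $\varepsilon>0$ first and a large $C_0$ afterwards. In this proof $c$ and $C$ may depend on $\gamma$, but not on $\varepsilon$ or $C_0$. Put $\eta_0=\varepsilon$ and $J_0=1/\varepsilon$. By Lemma~\ref{L:angle}, it suffices to exclude a global minimizer with $\|\hat G-G_0\|_J\le\varepsilon$ after relabeling. Suppose there is one, and write $\hat g_j$ for the columns of $\hat G$.

Step 1 (the abundances are accurate): The penalty does not involve $W$, so $R(\hat W,\hat G)\le R(W_0,\hat G)\le C\varepsilon^2$. Hence $\|(\hat W-W_0)G_0\|_J\le C\varepsilon$, and $\|\hat W-W_0\|_F\le C\varepsilon$ by (\ref{E:basic}). For small $\varepsilon$ we therefore have
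\[
\min_{i,k}\hat W(i,k)\ge\tau/2,\quad \sigma_K(\hat W)\ge c,\quad \|\hat W^\dagger-W_0^\dagger\|\le\gamma/2,\quad c\le V(\hat G)\le C.
\]
Put $A=A_{\tau/2}$. The pair $(\hat WA^{-1},A\hat G)$ is feasible, with the same fit and a smaller determinant. This excludes $\lambda<0$ in (\ref{E:mvc}), so let $\mu\ge0$.

Step 2 (the penalty is weak): Comparison with the pair in Lemma~\ref{L:spike}(a) gives $-\mu\varphi(V(\hat G))\le C-\mu L$, so $\mu(L-C)\le C$. Since $s_\gamma\le\|P\|_J\le C$, we have $L\ge cC_0$. For large $C_0$ it follows that
\begin{equation}\label{E:weak}
\mu\le C/L .
\end{equation}

Step 3 (refitting stray classes): Let $B$ consist of the $\lfloor\varepsilon J\rfloor$ $\gamma$-stray classes with the largest $\|p_j\|$, or of all of them if there are fewer. Then $J\sum_{j\in B}\|p_j\|^2\ge\varepsilon s_\gamma^2/2$. The cone $\mathcal K=\{x:Ax\ge0\}$ contains the nonnegative orthant. For $j\in B$, let $x_j$ minimize $\|p_j-\hat Wx\|$ over $\mathcal K$, and put $z_j=x_j-\hat g_j$. As $\hat Wx_j$ is the projection of $p_j$ on a convex cone containing $\hat W\hat g_j$, both $\|\hat Wx_j\|$ and $\|p_j-\hat Wx_j\|$ are at most $\|p_j\|$, and
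\begin{equation}\label{E:gain}
\|p_j-\hat W\hat g_j\|^2-\|p_j-\hat Wx_j\|^2\ge\|\hat Wz_j\|^2\ge c\|z_j\|^2 .
\end{equation}

We claim that some entry of $x_j$ is at most $-c\|p_j\|$. If all entries of $Ax_j$ are positive, then $x_j=\hat W^\dagger p_j$, which has an entry below $-\gamma\|p_j\|/2$. Otherwise $(Ax_j)(k)=0$ for some $k$. Since $\one^Tx_j=\one^TAx_j\ge0$, this gives $x_j(k)\le-(\tau/2)\one^Tx_j$. The cone $\hat W\mathcal K$ contains $\one$, so $\one^T(p_j-\hat Wx_j)\le0$ and
\[
\|p_j\|\le\one^Tp_j\le(\one^T\hat WA^{-1})(Ax_j)\le I\,\one^Tx_j .
\]
This proves the claim. Because $\hat g_j\ge0$, we obtain $\|z_j\|\ge c\|p_j\|$.

Put $\zeta^2=J\sum_{j\in B}\|z_j\|^2$. Using also $\|x_j\|\le C\|p_j\|$, $\|\hat G\|_J\le C$ and the Cauchy--Schwarz inequality, we have
\begin{equation}\label{E:zeta}
c\,\varepsilon s_\gamma^2\le\zeta^2\le C,\qquad \sum_{j\in B}\|z_j\|\le\sqrt\varepsilon\,\zeta .
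\end{equation}

Step 4 (restoring the row sums): Put $u=\sum_{j\in B}z_j$, $\beta=1/(16M)$ and $t=\|u\|/(\beta J)$, so that $Jt\le C\sqrt\varepsilon\zeta$. Split the classes outside $B$ into
\[
B_1=\{j\notin B:\one^T\hat g_j<4t/(\beta\tau)\}
\]
and the remaining set $B_2$. The entries of $\hat G$ sum to $K$. Those in the columns $B$ sum to at most $\sqrt{K\varepsilon}\|\hat G\|_J$, and those in the columns $B_1$ to at most $CJt$. Both amounts are at most $C\sqrt\varepsilon$, so for small $\varepsilon$ the columns $B_2$ carry at least $K/2$. As $\|\hat G\|_J\le2\sqrt{KM}$, the Cauchy--Schwarz inequality gives $|B_2|\ge\beta J$. Define
\[
z_j=t\one\quad(j\in B_1),\qquad z_j=h=-\frac{u+|B_1|\,t\one}{|B_2|}\quad(j\in B_2),
\]
and let $Z$ have columns $z_1,\dots,z_J$. Then $Z\one=0$, $\|h\|_\infty\le2t/\beta$ and $h\le t\one$.

Every column of $\hat G+Z$ lies in $\mathcal K$. This is clear on $B\cup B_1$. On $B_2$, each entry of $A(\hat g_j+h)$ is at least $(\tau/2)\one^T\hat g_j-\|h\|_\infty\ge0$. Hence
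\[
W'=\hat WA^{-1},\qquad G'=A(\hat G+Z)
\]
is a feasible pair. Moreover $\|ZS\|_F\le\sum_j\|z_j\|\le C\sqrt\varepsilon$, so $\sigma_K(G'S)\ge(\sigma_K(G_c)-C\sqrt\varepsilon)/2$. By (\ref{E:basic}), $V(G')\ge c$ for small $\varepsilon$.

Step 5 (the cost of Step 4): Put $b_j=\hat W^T(p_j-\hat W\hat g_j)$. Changing column $j$ raises its squared error by $\|\hat Wz_j\|^2-2b_j^Tz_j$. Both $P$ and $\hat W\hat G$ are stochastic, so $\sum_jb_j=0$ and
\[
\sum_{j\notin B}b_j^Tz_j=\sum_{j\in B_1}b_j^T(t\one-h)-\sum_{j\in B}b_j^Th .
\]
For $j\in B_1$, nonnegativity of $p_j$ gives $b_j\ge-\hat W^T\hat W\hat g_j\ge-Ct\one$. Since $0\le t\one-h\le Ct\one$, the first sum on the right is at least $-CJt^2$. For $j\in B$, Step 3 gives $\|b_j\|\le C(\|p_j\|+\|z_j\|)\le C\|z_j\|$, so the second sum is at most $Ct\sqrt\varepsilon\zeta$. The classes outside $B$ therefore raise $R$ by at most
\[
CJ\big(Jt^2+t\sqrt\varepsilon\zeta\big)\le C\varepsilon\zeta^2 .
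\]

Step 6: By (\ref{E:gain}), (\ref{E:zeta}) and Step 5, for small $\varepsilon$,
\[
R(\hat W,\hat G)-R(W',G')\ge(c-C\varepsilon)\zeta^2\ge c\,\varepsilon s_\gamma^2 .
\]
By optimality and (\ref{E:weak}), the left side is at most $\mu[\varphi(V(\hat G))-\varphi(V(G'))]\le C/L$. Thus $Ls_\gamma^2\le C/\varepsilon$, which is a contradiction for large $C_0$.
\end{proof}

\begin{theorem}\label{T:upper}
Assume A1--A4. There is $c_1>0$ such that, if $\eta\le c_1$ and $0<\mu\le c_1/L$, every global minimizer $(\hat W,\hat G)$ of (\ref{E:gen}) satisfies
\begin{align}
\MAEM(\hat G)&\le C(\mu+\eta^2/\mu),\label{E:up1}\\
\MAEM(\hat G)&\le C(\gamma+\eta+\mu+s_\gamma^2/\mu)\quad\text{for every }\gamma>0.\label{E:up2}
\end{align}
The constants do not depend on $\gamma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{L:angle} it suffices to bound $d(\hat G)$. Write $\hat R$ and $\hat V$ for the values of $R$ and $V$ at the minimizer, and put $r=\|\hat W\hat G-\Pi\|_J\le\hat R^{1/2}+\eta$.

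Step 1: Comparison with $(W_0,G_0)$ gives
\begin{equation}\label{E:compare}
\hat R\le\eta^2+\mu[\varphi(\hat V)-\varphi(V_0)].
\end{equation}
By Lemma~\ref{L:spike}(b) and $L\ge\varphi(2)>0$, the right side is at most $\eta^2+C\mu L(1+\hat R)$. For small $c_1$ we get $\hat R\le Cc_1$, and hence $r\le r_0$.

Step 2: Concavity gives $\varphi(\hat V)-\varphi(V_0)\le\varphi'(V_0)(\hat V-V_0)$, where $c\le\varphi'(V_0)\le C$. By (\ref{E:stable}) and (\ref{E:compare}),
\[
\hat R+c\mu\,d(\hat G)\le\eta^2+C\mu(\hat R^{1/2}+\eta).
\]
This yields first $\hat R^{1/2}\le C(\eta+\mu)$, so $r\le C(\eta+\mu)$, and then (\ref{E:up1}).

Step 3: Put $\omega=\gamma+\eta+\mu+s_\gamma$. Since $s_\gamma\le\mu+s_\gamma^2/\mu$, (\ref{E:up2}) follows once we show $d(\hat G)\le C(\omega+s_\gamma^2/\mu)$. Lemma~\ref{L:stable} gives $d(\hat G)\le C$, so we may assume that $\omega$ is below a small constant.

The matrix $\tilde W=\hat W\hat W^\dagger W_0$ has unit row sums and is within $C\omega$ of $W_0$, again by Lemma~\ref{L:stable}. So its entries are at least $\tau/2$, its rank is $K$, and it has the same column space as $\hat W$. Put $Y=\tilde W^\dagger P$, with columns $y_j$. Then $Y\one=\one$ and $\|Y-G_0\|_J\le C\omega$.

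Let $\gamma'=\gamma+\|\tilde W^\dagger-W_0^\dagger\|\le C\omega$. If class $j$ is not $\gamma$-stray, then $y_j\ge-\gamma'\|p_j\|\one$. Because $\one$ is in the column space of $\tilde W$,
\[
\|p_j\|\le\one^Tp_j=\one^T\tilde Wy_j\le I\big(\one^Ty_j+K\gamma'\|p_j\|\big).
\]
For small $\omega$ this gives $\one^Ty_j\ge\|p_j\|/(2I)$. With $t=2I\gamma'\le\tau/2$ we conclude that $A_ty_j\ge0$.

Step 4: Form $G'$ from $A_tY$ by setting the $\gamma$-stray columns to zero and dividing each row by its sum. The removed part has $\|\cdot\|_J$-norm at most $Cs_\gamma$, so these sums are within $Cs_\gamma$ of one. Thus $G'$ is stochastic, $\|G'-A_tY\|_J\le Cs_\gamma$, and $\|G'-G_0\|_J\le C\omega$. The matrix $W'=\tilde WA_t^{-1}$ is stochastic too.

The product $W'A_tY=\tilde WY$ is the orthogonal projection of $P$ on the column space of $\hat W$. By Pythagoras' theorem,
\[
R(W',G')=\|P-\tilde WY\|_J^2+\|W'(A_tY-G')\|_J^2\le\hat R+Cs_\gamma^2 .
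\]
The value $V'=V(G')$ is within $C\omega$ of $V_0$, so $c\le\varphi'(V')\le C$. Optimality, concavity and (\ref{E:stable}) now give
\[
-Cs_\gamma^2\le\mu[\varphi(\hat V)-\varphi(V')]\le\mu\varphi'(V')\big(C\omega-c\,d(\hat G)\big),
\]
which is the required bound.
\end{proof}

Two special cases deserve mention. If $\varphi$ is bounded above and $\eta>0$ is small, we may take $\mu=\eta$ in (\ref{E:up1}), and the error is at most $C\eta$ for all $J$. If every entry of $P$ has a small relative error of at most $a>0$, then no class is $Ca$-stray, and (\ref{E:up2}) gives an error of at most $Ca$ for small $\mu$, whatever $\varphi$ and $J$ are. Noiseless data and small multiplicative noise therefore do not reveal the threshold.

\section{APFGM and large balancing parameters}\label{S:apfgm}

APFGM is a local method, and Theorem~\ref{T:lower} does not say that it fails. It updates one row $g=G(k,:)$ at a time. Let $\bar G_k$ consist of the other rows, and let $g_\perp$ be the component of $g$ orthogonal to them. As derived by \citet{qia}, the update minimizes
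\begin{equation}\label{E:row}
\frac12\|W(:,k)\|^2\|g\|^2-\frac\lambda2\det(\bar G_k\bar G_k^T)\|g_\perp\|^2+(\text{a term linear in }g)
\end{equation}
over stochastic rows $g$. This quadratic function is nonconvex exactly when
\begin{equation}\label{E:nonconvex}
\lambda\det(\bar G_k\bar G_k^T)>\|W(:,k)\|^2 .
\end{equation}

\begin{theorem}\label{T:local}
Consider problem (\ref{E:mvc}) under A1--A4. There are constants $c_2,\Lambda>0$ such that:

(a) If $0<\mu\le c_2$, $\eta\le\mu$ and $\lambda=\mu J^{K-1}$, there is a local minimizer $(\hat W,\hat G)$ with $\MAEM(\hat G)\le C\mu$. It is a global minimizer of (\ref{E:gen}) for the penalty $\psi(x)=1-1/x$ and the parameter $\mu V(\hat G)^2$.

(b) If $\eta\le1$ and $\lambda\ge\Lambda$, every global minimizer has at least $K-1$ EMs whose angle with each true EM has cosine at most $M(2/J)^{1/4}$.

(c) Whenever (\ref{E:nonconvex}) holds, every local minimizer of the row update (\ref{E:row}) has at most $K$ nonzero entries.
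\end{theorem}

\begin{proof}
(a) Minimize $R-\mu V$ over the compact set $\mathcal N$ of feasible pairs with $r=\|WG-\Pi\|_J\le r_0$. This set contains $(W_0,G_0)$, so Step 2 in the proof of Theorem~\ref{T:upper} applies. It gives $d(\hat G)\le C\mu$ and $r\le C\mu<r_0$. Hence the pair is a local minimizer of (\ref{E:mvc}), and $\hat V=V(\hat G)\in[c,C]$.

By concavity, $\hat V^2[\psi(V)-\psi(\hat V)]\le V-\hat V$, so the same pair minimizes $R-\mu\hat V^2\psi(V)$ over $\mathcal N$. Since $\psi<1$, Step 1 of that proof shows that all global minimizers of this function lie in $\mathcal N$ when $c_2$ is small.

(b) Comparison with Lemma~\ref{L:spike}(a) gives $V(\hat G)\ge(1-C/\lambda)J^{K-1}\ge J^{K-1}/2$. By (\ref{E:basic}), the two smallest values of $\|\hat G(k,:)\|_J^2$ have product at least $J/2$. So $K-1$ of the rows $g$ have $\|g\|_J\ge(J/2)^{1/4}$. A true EM $g_0$ has $J\langle g,g_0\rangle\le M$ and $\|g_0\|_J\ge1$, which bounds the cosine.

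(c) If $g$ has more than $K$ nonzero entries, there is a row $z\ne0$ supported on them with $z\one=0$ and $\bar G_kz^T=0$. Then $g+az$ is feasible for all small $|a|$. By (\ref{E:nonconvex}) the objective is strictly concave in $a$, so $g$ is not a local minimizer.
\end{proof}

At a fixed small noise level and large $J$, parts (a) and (b) hold for the same $\lambda$. An accurate solution then exists as a local minimizer, while a global search returns EMs nearly orthogonal to the true ones. Part (c) answers the request for row updates that accept any $\lambda$: beyond the convex range, they return at most $K$ spikes.

The reciprocal penalty makes the accurate solution globally optimal. Over exact factorizations, $1/V(G)$ is proportional to $\det(W^TW)$, an equivalence noted by \citet{qib} and \citet{vuthanh}. In the noiseless case this penalty therefore amounts to the criterion of \citet{fu18}.

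\section{Examples}\label{S:examples}

Under A1 and A3, $W_0^\dagger$ has a negative entry, since otherwise all entries of $W_0^\dagger W_0=\Id$ would be positive. Fix such an entry, call its value $-2\gamma_0$, and let $i_0$ be its column. A nonzero class that occurs only in specimen $i_0$ is then $\gamma_0$-stray.

\subsection{Contamination of one specimen}

Let $m=\min_j\max_kG_0(k,j)$ measure the content of the emptiest class, and put
\[
\rho=L^{-1/2}+\sqrt J\,m .
\]
The second term vanishes if some class is empty, and it never exceeds $M/\sqrt J$.

\begin{corollary}\label{C:worst}
Assume A1--A4.

(a) For every $\theta>0$ there is a constant $a>0$, which also depends on $\theta$, such that if $\eta\le a\rho$ and $\mu=a/L$, then every global minimizer of (\ref{E:gen}) has $\MAEM\le\theta$.

(b) Let $\varphi$ be unbounded above. For all large $J$ there is a stochastic $P$, differing from $\Pi$ in one row and with $\eta\le C\rho$, such that every global minimizer has $\MAEM\ge\theta_0$ for every $\mu\ge0$. For (\ref{E:mvc}) this holds for every real $\lambda$.
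\end{corollary}

\begin{proof}
(a) Since $\rho\le C$, Theorem~\ref{T:upper} applies for small $a$. If $\sqrt Jm\le L^{-1/2}$, then $\eta^2\le4a^2/L$, and (\ref{E:up1}) bounds the error by $Ca$. Otherwise $\|p_j-\Pi(:,j)\|\le2am$ for all $j$, while $\|\Pi(:,j)\|\ge\tau m$ and $W_0^\dagger\Pi\ge0$. So no class is $Ca$-stray, and (\ref{E:up2}) bounds the error by $Ca$.

(b) Let class $j$ attain $m$, and put $\delta=C_1\rho/\sqrt J$. Replace row $i_0$ of $\Pi$ by $(1-\delta)\Pi(i_0,:)+\delta e_j^T$. Then $\|p_j-\delta e_{i_0}\|\le\sqrt Im\le\sqrt I\delta/C_1$. For a large constant $C_1$, class $j$ is $\gamma_0$-stray and $Ls_{\gamma_0}^2\ge LJ\delta^2/4\ge C_1^2/4\ge C_0$. Both $\delta$ and $\eta\le2C_1\rho$ tend to zero as $J\to\infty$, so Theorem~\ref{T:lower} applies.
\end{proof}

This proves Table~\ref{T:rates}. It also shows that the absence of empty classes is not enough to repair (\ref{E:mvc}), whose worst case tolerance is $O(J^{-1/2})$ for every value of $m$.

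\subsection{White noise}

Now add independent normal errors with mean zero and standard deviation $\nu/J$ to the entries of $\Pi$, replace negative values by zero, and rescale the rows to obtain $P$. The average entry of $\Pi$ is $1/J$, so $\nu>0$ is the ratio of noise to signal.

\begin{corollary}\label{C:white}
Assume A1--A4, and let at least a fixed positive fraction of the columns of $G_0$ be zero. Let $J\to\infty$ and $\nu\to0$.

(a) If $\nu^2L\to0$, the $\MAEM$ of the global minimizers for $\mu=\nu/\sqrt L$ tends to zero in probability.

(b) If $\nu^2L\to\infty$, then with probability tending to one, every global minimizer has $\MAEM\ge\theta_0$ for every $\mu\ge0$.
\end{corollary}

\begin{proof}
The following statements hold with probability tending to one, by the law of large numbers. The error matrix has $\|\cdot\|_J$-norm at most $2\sqrt I\nu$, and truncation does not increase it. The row sums before rescaling are then within $2\sqrt I\nu$ of one, so $\eta\le C\nu$. Part (a) follows from (\ref{E:up1}).

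In at least $cJ$ empty classes, with $c$ depending on the fixed fraction, the error of specimen $i_0$ exceeds $\nu/J$ and all other errors are negative. These classes are $\gamma_0$-stray and have $\|p_j\|\ge\nu/(2J)$. Hence $s_{\gamma_0}^2\ge c\nu^2$, and Theorem~\ref{T:lower} gives (b).
\end{proof}

\subsection{An example with explicit constants}

So far $K$ was fixed and the constants were unspecified. The last example shows that the failure occurs at ordinary resolutions, and that the harmful contamination can be exponentially small in $K$.

Take $I=K$ and $J=K(n+1)$. The classes form $K$ blocks of $n$ classes, followed by $K$ empty classes. The $k$th true EM is uniform on block $k$, so the EMs do not overlap and satisfy the SSC. Put
\[
W_0=\frac{\Id+\one\one^T}{K+1},\qquad P=(1-\delta)W_0G_0+\delta\,[\,0\ \ \Id\,].
\]
Thus each specimen loses a fraction $\delta$ of its mass to an empty class of its own.

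\begin{theorem}\label{T:example}
Let $n\ge K\ge6$ and $q=(3n/4)^{-K/2}$, and suppose that
\[
2\sqrt K\,q\le\delta\le(nK^3)^{-1/2}.
\]
For every $\lambda\ge0$, every global minimizer of (\ref{E:mvc}) and every matching, some estimated EM is more than $30^\circ$ away from its true EM.
\end{theorem}

\begin{proof}
Suppose that, after relabeling, all $K$ angles are at most $30^\circ$. Put $E=\|P-\hat W\hat G\|_F^2$ and $D=\det(\hat G\hat G^T)$.

Step 1: Let $h_k\le1$ be the mass of $\hat G(k,:)$ in block $k$. The projection of $\hat G(k,:)$ on $G_0(k,:)$ is $h_kG_0(k,:)$, of norm $h_k/\sqrt n$. So the orthogonal part has norm at most $h_k/\sqrt{3n}$, and $\|\hat G(k,:)\|^2\le4/(3n)$. There are at most $Kn$ classes outside the block. The inequalities of Hadamard and Cauchy--Schwarz give
\[
D\le q^2,\qquad 1-h_k\le h_k\sqrt{K/3}.
\]

Step 2: We show that $E\le q^2$. The pair $(\Id,P)$ fits exactly, so $E\le\lambda D$, which settles the case $\lambda\le1$. For $\lambda>1$, take the mean specimen as the first EM, give it all the abundance, and let the other EMs be coordinate vectors of $K-1$ of the last $K$ classes. This pair has squared error and determinant
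\[
E_1=(K-1)\Big(\frac{(1-\delta)^2}{n(K+1)^2}+\delta^2\Big),\qquad D_1\ge\frac{(1-\delta)^2}{Kn}.
\]
Since $n\delta^2\le K^{-3}$ and $(1-\delta)^2\ge1/2$,
\[
\frac{E_1}{D_1}\le\frac{K(K-1)}{(K+1)^2}+\frac{2(K-1)}{K^2}\le\frac{K(K-1)}{(K+1)^2}+\frac2{K+1}\le1 .
\]
Also $D\le q^2\le1/(4nK^4)\le D_1$. Optimality gives $E\le E_1-\lambda(D_1-D)\le D\le q^2$.

Step 3: Sum row $i$ of $\hat W\hat G$ over block $k$. By Step 2, $\hat W(i,k)h_k\le2/(K+1)+\sqrt n\,q$. With Step 1, this gives
\begin{equation}\label{E:small}
\hat W(i,k)\le\Big(\frac2{K+1}+\frac1{2K^2}\Big)\Big(1+\sqrt{K/3}\Big)<\frac34 ,
\end{equation}
because the middle expression decreases in $K$ and is below $0.724$ at $K=6$.

Step 4: Let $Y\ge0$ consist of the last $K$ columns of $\hat G/\delta$. By Step 2, $\|\Id-\hat WY\|_F\le q/\delta\le1/(2\sqrt K)$. The $\ell_1$ norms $\varepsilon_i$ of the columns of $\Id-\hat WY$ therefore satisfy $\varepsilon_i\le1/2$ and $\sum_i\varepsilon_i\le\sqrt K/2$.

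If the off-diagonal entries in column $i$ of $\hat WY$ sum to $b\le\varepsilon_i$, the diagonal entry is at least $1-\varepsilon_i+b$. So $b$ is at most $\varepsilon_i$ times the diagonal entry. This nonzero column is a nonnegative combination of the columns of $\hat W$. Hence some nonzero column $k(i)$ of $\hat W$ satisfies
\[
\sum_{i'\ne i}\hat W(i',k(i))\le\varepsilon_i\hat W(i,k(i))\le\varepsilon_i .
\]
The indices $k(i)$ are distinct, because $\varepsilon_i\le1/2$. The entries of $\hat W$ sum to $K$, so $\sum_i\hat W(i,k(i))\ge K-\sqrt K/2$. Some entry is then at least $1-1/(2\sqrt K)>3/4$, contrary to (\ref{E:small}).
\end{proof}

Table~\ref{T:numbers} evaluates the theorem for four sizes. Its entries come from the formulas above and involve no simulation.

\begin{table}[ht]
\centering
\caption{Contaminations for which Theorem~\ref{T:example} gives an error above $30^\circ$ for every $\lambda\ge0$.}\label{T:numbers}
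\begin{tabular}{ccccc}
\hline
$K$ & $n$ & $J$ & Mass moved, $\delta$ & $\|P-\Pi\|_F/\|\Pi\|_F$\\
\hline
6 & 20 & 126 & $0.15\%$ & $1.6\%$\\
6 & 40 & 246 & $0.019\%$ & $0.28\%$\\
8 & 16 & 136 & $0.028\%$ & $0.31\%$\\
10 & 12 & 130 & $0.011\%$ & $0.12\%$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{S:conclusion}

Among exact factorizations, all strictly increasing functions of the volume select the same EMs. As penalties for noisy data they differ. Under A1--A4 and with an empty class, the global minimizers of MVC-EMA tolerate relative noise of exact order $J^{-(K-1)/2}$, and no choice of the balancing parameter improves this order. Among the concave penalties considered here, those bounded above are the only ones whose tolerance survives refinement of the classes. The accurate solution remains a local minimizer of the original objective, and the reciprocal penalty makes it a global one.

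Three questions remain. First, we have not shown from which starting points APFGM reaches that local minimizer. Second, outside Theorem~\ref{T:example} we have not tracked how the constants depend on the number of specimens and on the degree of mixing. Third, the shifted logarithm of \citet{qib} and the distance penalty of \citet{qic} are not functions of the determinant alone, and our theorems do not cover them.

\end{document}
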